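# A Short Proof of the Error Bound for the Noise-Corrected Linear Datamodeling Score

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Datamodeling Score (LDS) evaluates training data attribution by correlating its predictions with the outputs of retrained models. Retraining noise biases this correlation towards zero. Vary, Mousavi-Hosseini and Grosse proved that subtracting an estimate of the noise variance gives root mean squared error (RMSE) $\mathcal O(N^{-1/2})$ from $N$ retrainings. We give a simpler proof of their result, including its finite-sample form. The proof combines a pointwise inequality for clipped ratios, a cancellation of the squared noise terms, and the variance of a sample mean. With $M$ subsets, $R$ seeds per subset and noise-to-signal ratio $\lambda$, it bounds the RMSE by $(6+4\lambda/R)\sqrt{\kappa_0/(M-1)}$, where $\kappa_0$ is at most their kurtosis parameter. It also removes the assumption that the noise has a finite fourth moment.

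## 1 Introduction

Training data attribution (TDA) predicts how a model's output changes with its training set. The LDS (Ilyas et al., 2022; Park et al., 2023) tests these predictions by retraining on random subsets, so each observation costs a training run and carries that run's noise. Vary et al. (2026) apply the attenuation correction of Spearman (1904) to this problem. Their main theoretical result (Proposition 2 and Appendix A.2 of their paper) is that the corrected Pearson LDS has RMSE $\mathcal O(N^{-1/2})$ with any fixed number $R\ge2$ of seeds per subset. Their bound for plain seed averaging is $\mathcal O(N^{-1/3})$.

Theirs is the only proof of this result that we know. For the signal variance alone, Sun et al. (2011) showed that a bounded number of replicates is optimal. Maier et al. (2026) bound the error of the related noise-ceiling estimators, assuming bounded signals and finite fourth moments of the noise. We simplify the proof of Vary et al. in three places.

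The first is the random denominator. It can be close to zero, and without clipping a corrected correlation can have infinite mean squared error (Li and Ni, 2026). Vary et al. use a Lipschitz estimate on a good event and Chebyshev's inequality on its complement. We use one inequality that holds for every sample. It adapts a standard device from self-normalised importance sampling, in which the error of the denominator is multiplied by the bounded estimate itself (see Agapiou et al., 2017, Theorem 2.1).

The second is the noise. Vary et al. bound the fourth moment of the seed average and, separately, the second moment of the within-subset variance. We subtract before bounding. All squared noise terms then cancel, and the remaining terms are orthogonal. This cancellation is familiar from leave-out estimation of variance components (Kline et al., 2020) and from products of conditionally independent replicates (Goda, 2017). The orthogonal expansion goes back to Hoeffding (1948).

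The third is the sampling of subsets. Vary et al. invoke the exact mean squared error of a sample covariance. After writing the covariance in its usual leave-one-out form, we need only the variance of a mean.

These devices are individually classical. Our contribution is to combine them into a short proof with explicit constants and a weaker moment assumption.

## 2 Setup: Pearson LDS with Noisy Retrainings

We use the model of Vary et al. (2026, Appendix A). Fix a query and an attribution ensemble. For a random training subset $S$, let $G(S)$ be the TDA prediction and $F(S)$ the expected output of a model trained on $S$.

**Definition 1 (Pearson LDS).** The noise-free Pearson LDS is $\rho=\operatorname{Corr}(G(S),F(S))$.

We sample $M$ subsets and retrain $R$ times on each, for a budget of $N=MR$. The observations are $G_m=G(S_m)$ and the readouts
$$
f_{m,r}=F(S_m)+\varepsilon_{m,r}.
$$

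**Assumption 1 (Independent Retrainings).** The tuples $(S_m,f_{m,1},\dots,f_{m,R})$ are i.i.d. Given $S_m$, the noises $\varepsilon_{m,1},\dots,\varepsilon_{m,R}$ are i.i.d. with mean zero. The variances $\sigma_G^2,\sigma_F^2,\sigma_\varepsilon^2$ of $G,F,\varepsilon$ are finite, and the first two are positive.

The law of the noise may depend on the subset. We write $\lambda=\sigma_\varepsilon^2/\sigma_F^2$.

### 2.1 Moment Parameters

Define
$$
\kappa_0=\max\left\{\frac{\mathbb E[(G-\mathbb EG)^4]}{\sigma_G^4},\ \frac{\mathbb E[(F-\mathbb EF)^4]}{\sigma_F^4},\ \frac{\mathbb E[\operatorname{Var}(\varepsilon\mid S)^2]}{\sigma_\varepsilon^4}\right\},
$$
omitting the last entry if $\sigma_\varepsilon=0$. The parameter $\kappa$ of Vary et al. has $\mathbb E[\varepsilon^4]$ in the last numerator. Jensen's inequality gives $1\le\kappa_0\le\kappa$.

## 3 Explicit Error Bounds

**The estimators.** Let $\bar f_m$ and $s_m^2$ be the sample mean and variance of the readouts on subset $m$. Sample variances and covariances of $n$ observations use divisor $n-1$. Across subsets, compute
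$$
\widehat\sigma_G^2=\widehat{\operatorname{Var}}_M(G_m),\qquad
\widehat C=\widehat{\operatorname{Cov}}_M(G_m,\bar f_m),\qquad
\widehat\sigma_f^2=\widehat{\operatorname{Var}}_M(\bar f_m),
$$
and, for $R\ge2$,
$$
\widehat\sigma_F^2=\widehat\sigma_f^2-\frac1M\sum_{m=1}^M\frac{s_m^2}{R}.
$$
For real $a,c,d$, put
$$
\phi(a,c,d)=\begin{cases}\operatorname{clip}_{[-1,1]}\big(c/\sqrt{ad}\big)&\text{if }a>0\text{ and }d>0,\\ 0&\text{otherwise.}\end{cases}
$$
The ordinary sample correlation and the output of Algorithm 1 of Vary et al. are, respectively,
$$
\widehat\rho^{\,\mathrm{naive}}=\phi(\widehat\sigma_G^2,\widehat C,\widehat\sigma_f^2),\qquad
\widehat\rho^{\,\mathrm{corr}}=\phi(\widehat\sigma_G^2,\widehat C,\widehat\sigma_F^2).
$$

**Averaging over seeds.** We number the two bounds as Vary et al. do, starting with the baseline.

**Proposition 1 (Error without correction).** *Under Assumption 1, if $\kappa<\infty$, then for all $M\ge2$ and $R\ge1$,*
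$$
\mathbb E\big[(\widehat\rho^{\,\mathrm{naive}}-\rho)^2\big]^{1/2}\le 8\sqrt{\frac{\kappa}{M-1}}+\frac{|\rho|\lambda}{2R}.
$$

For fixed $\kappa$ and $\lambda>0$, both terms are $\mathcal O(\lambda^{1/3}N^{-1/3})$ when $R\asymp\lambda^{2/3}N^{1/3}$. We obtain this bound in Appendix A.2 as a by-product of the main proof.

**Correcting the variance.** The correction removes the term that does not decay with $M$. This is the main result.

**Proposition 2 (Error with correction).** *Under Assumption 1, if $\kappa_0<\infty$, then for all $M,R\ge2$,*
$$
\mathbb E\big[(\widehat\rho^{\,\mathrm{corr}}-\rho)^2\big]^{1/2}\le\Big(6+\frac{4\lambda}{R}\Big)\sqrt{\frac{\kappa_0}{M-1}}.\tag{1}
$$

Appendix A.1 contains the proof. Since $M-1\ge M/2$ and $\kappa_0\le\kappa$, the right side of (1) is at most
$$
9\sqrt\kappa\,\Big(1+\frac\lambda R\Big)\sqrt{\frac RN}.
$$
This is the finite-sample bound of Vary et al. (2026, Appendix A.2), with $9$ in place of their unspecified universal constant. For fixed $R$, it is $\mathcal O(N^{-1/2})$.

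## 4 Discussion

The corrected estimator is easier to analyse when the subtraction is kept intact, because no noise term is then multiplied by itself. This also explains why the fourth moment of the noise does not appear in (1). A finite training set has only finitely many subsets, so $\kappa_0<\infty$ follows from Assumption 1. In that setting, finite noise variance is enough for the $N^{-1/2}$ rate.

## A Proofs of the RMSE bounds

**Normalisation and notation.** Write $\|X\|=\mathbb E[X^2]^{1/2}$, and drop the index $m$ for a generic subset. Shifting or positively rescaling the predictions or the readouts changes neither estimator, nor $\rho,\lambda,\kappa_0,\kappa$. We may therefore assume that $G$ and $F$ have mean $0$ and variance $1$.

Write $\bar f=F+\bar\varepsilon$, and put $t=\lambda/R$ and $v=\operatorname{Var}(\varepsilon\mid S)/R$. By definition, $\|G^2\|,\|F^2\|\le\sqrt{\kappa_0}$ and $\|v\|\le\sqrt{\kappa_0}\,t$. Conditioning on $S$ and using Cauchy–Schwarz,
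$$
\mathbb E[G\bar f]=\rho,\qquad \|\bar f\|^2=1+t,\qquad \|G\bar f\|^2=\mathbb E[G^2(F^2+v)]\le\kappa_0(1+t).\tag{2}
$$

### A.1 Proof of Proposition 2

**Removing the denominator.** For all real $a,c,d$ and all $\rho\in[-1,1]$, the value $\phi=\phi(a,c,d)$ satisfies
$$
|\phi-\rho|\le|a-1|+|c-\rho|+|d-1|.\tag{3}
$$
If $a\le0$ or $d\le0$, the left side is at most $1$ and the right side is at least $1$. Otherwise let $b=\sqrt{ad}$. The case $\phi=\rho$ is trivial, so after changing the signs of $c$ and $\rho$ if necessary, assume $\phi>\rho$. Then $\phi>-1$, so clipping did not increase $c/b$, and $b\phi\le c$. Hence
$$
\phi-\rho=(b\phi-\rho)+(1-b)\phi\le|c-\rho|+|1-b|.
$$
This proves (3), because $b$ lies between $a$ and $d$.

**Cancelling the squared noise.** Let $W=\bar f^{\,2}-s^2/R$. Substituting $s^2=(\sum_r\varepsilon_r^2-R\bar\varepsilon^2)/(R-1)$ gives
$$
W=F^2+2F\bar\varepsilon+\binom R2^{-1}\sum_{r<r'}\varepsilon_r\varepsilon_{r'}.
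$$
Given $S$, the variables $1$, $\varepsilon_r$ and $\varepsilon_r\varepsilon_{r'}$ with $r<r'$ are mutually orthogonal. Thus $\mathbb EW=1$ and, since $R\ge2$,
$$
\mathbb E[W^2\mid S]=F^4+4F^2v+\frac{2R}{R-1}v^2\le(F^2+2v)^2.\tag{4}
$$
In particular, $\|W\|\le\sqrt{\kappa_0}\,(1+2t)$.

**Averaging over subsets.** For i.i.d. triples $(T_m,U_m,V_m)$ with $\mathbb EV=0$, consider
$$
\widehat\theta=\frac1M\sum_m T_m-\frac1M\sum_m U_m\bar V_{-m},\qquad \bar V_{-m}=\frac1{M-1}\sum_{n\ne m}V_n.
$$
The first average has standard deviation at most $\|T\|/\sqrt M$. Since $U_m$ and $\bar V_{-m}$ are independent, each term of the second has norm $\|U\|\|V\|/\sqrt{M-1}$. The triangle inequality gives
$$
\|\widehat\theta-\mathbb ET\|\le\frac{\|T\|+\|U\|\|V\|}{\sqrt{M-1}}.\tag{5}
$$
When $T=UV$, the statistic $\widehat\theta$ is the sample covariance, because $V_m-\bar V_{-m}=\frac M{M-1}(V_m-\bar V)$. The noise correction just replaces $T=\bar f^{\,2}$ by $T=W$. So (5) applies to all three statistics, with the following values from (2) and (4).

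| $\widehat\theta$ | $(T,U,V)$ | $\mathbb ET$ | Bound on $\lVert T\rVert$ | $\lVert U\rVert\lVert V\rVert$ |
|---|---|---|---|---|
| $\widehat\sigma_G^2$ | $(G^2,G,G)$ | $1$ | $\sqrt{\kappa_0}$ | $1$ |
| $\widehat C$ | $(G\bar f,G,\bar f)$ | $\rho$ | $\sqrt{\kappa_0(1+t)}$ | $\sqrt{1+t}$ |
| $\widehat\sigma_F^2$ | $(W,\bar f,\bar f)$ | $1$ | $\sqrt{\kappa_0}\,(1+2t)$ | $1+t$ |

As $\kappa_0\ge1$ and $\sqrt{1+t}\le1+t/2$, the last two columns sum to at most $\sqrt{\kappa_0}\,(6+4t)$. By (3) and (5),
$$
\|\widehat\rho^{\,\mathrm{corr}}-\rho\|\le\|\widehat\sigma_G^2-1\|+\|\widehat C-\rho\|+\|\widehat\sigma_F^2-1\|\le(6+4t)\sqrt{\frac{\kappa_0}{M-1}}.\qquad\square
$$

### A.2 Proof of Proposition 1

Without the correction, the squared noise terms remain. For every $R\ge1$,
$$
\bar f^{\,2}=\Big(F^2+2F\bar\varepsilon+\frac2{R^2}\sum_{r<r'}\varepsilon_r\varepsilon_{r'}\Big)+\frac1{R^2}\sum_r\varepsilon_r^2.
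$$
By the orthogonality used in (4), the bracket has conditional second moment $F^4+4F^2v+2(1-1/R)v^2\le(F^2+2v)^2$. The last term has norm at most $\|\varepsilon^2\|/R\le\sqrt\kappa\,t$. Hence $\|\bar f^{\,2}\|\le\sqrt\kappa\,(1+3t)$.

Put $\delta=\sqrt{\kappa/(M-1)}$. Applying (5) to the first two rows of the table, which also hold for $R=1$, and to $(\bar f^{\,2},\bar f,\bar f)$ gives
$$
\|\widehat\sigma_G^2-1\|\le2\delta,\qquad
\Big\|\frac{\widehat C-\rho}{\sqrt{1+t}}\Big\|\le2\delta,\qquad
\Big\|\frac{\widehat\sigma_f^2}{1+t}-1\Big\|\le4\delta.
$$
Since
$$
\widehat\rho^{\,\mathrm{naive}}=\phi\Big(\widehat\sigma_G^2,\ \frac{\widehat C}{\sqrt{1+t}},\ \frac{\widehat\sigma_f^2}{1+t}\Big),
$$
inequality (3) with target $\rho/\sqrt{1+t}$ yields $\|\widehat\rho^{\,\mathrm{naive}}-\rho/\sqrt{1+t}\|\le8\delta$. This target differs from $\rho$ by at most $|\rho|t/2$, which completes the proof. $\square$
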